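\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{propose}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\shuffle}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title[The shuffle algebra determines the number of inputs]{The Shuffle Algebra of Locally Convergent Chen-Fliess Series Determines the Number of Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

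\begin{abstract}
Adding and multiplying the outputs of two nonlinear systems corresponds to adding and shuffling their generating series. This paper asks how much can be recovered from these two operations alone. For finite alphabets with at least two letters, neither the shuffle algebra of all formal power series nor the Silva space of locally convergent series depends on the alphabet, up to isomorphism. It is shown that the shuffle algebra of locally convergent series does. Over the real or the complex numbers, one such algebra maps onto another if and only if its alphabet has at least as many letters. No continuity has to be assumed, since every homomorphism between these algebras is proved to be Silva continuous. In the real case, homomorphisms never lower the order of a series, so the algebra also determines the ultrametric and Fr\'echet topologies. In the complex case this fails as soon as there is one input, and an explicit automorphism is given which is discontinuous in both topologies.
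\end{abstract}

\maketitle

\noindent\textbf{MSC2020}: 93C10 (primary), 46H40, 46A13, 32U20, 16T30

\smallskip
\noindent\textbf{Keywords}: nonlinear control systems, Chen-Fliess series, shuffle algebra, Silva space, automatic continuity, isomorphism problem

\tableofcontents

\section{Introduction}

Two input-output systems driven by a common input can be combined by adding or by multiplying their outputs. If the systems are Fliess operators $F_c$ and $F_d$ with generating series over the alphabet $X=\{x_0,\ldots,x_m\}$, the results are $F_{c+d}$ and $F_{c\shuffle d}$, where $\shuffle$ is the shuffle product \cite{Fliess}. The \emph{locally convergent} generating series therefore form a commutative algebra $\K_{LC}\langle\langle X\rangle\rangle$, which models the $m$-input, single-output systems under the two parallel connections. With system identification in view, this set was given a Silva topology in \cite{DGS}, and Gray, Palmstr{\o}m and Schmeding proved that it is then a continuous inverse algebra \cite{GPS}. They compare this topology with two others, the Fr\'echet topology of coefficientwise convergence and the ultrametric topology. All three are defined in terms of words, and words are not part of the algebra structure.

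The goal of this paper is to answer the converse question: If only the abstract algebra is given, can one tell how many inputs the systems have, and which of the three topologies can be recovered? An isomorphism here is any linear correspondence between systems which respects the product connection. It need not be continuous, causal, or induced by a transformation of the inputs. There are two reasons to expect that the number of inputs is lost. First, Radford's theorem says that the Lyndon words freely generate the polynomial shuffle algebra \cite{Radford}. Hence, the formal shuffle algebras are all isomorphic for $m\geq 1$. (Isomorphisms obtained by matching Lyndon generators also appear in \cite{ST}.) Second, the underlying Silva spaces are all isomorphic for $m\geq1$. So no linear invariant can help, in contrast to the situation for analytic functions, where Kolmogorov recovered the number of variables from the topological vector space alone \cite{Kolmogorov}.

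Nevertheless, the product and the convergence condition together do determine $m$. The main result, Theorem~\ref{th:main}, states for $\K=\R$ or $\C$ that $\K_{LC}\langle\langle X\rangle\rangle$ maps onto $\K_{LC}\langle\langle Y\rangle\rangle$ if and only if $\abs{X}\geq\abs{Y}$. The three topologies behave differently. Every homomorphism between these algebras is Silva continuous (Theorem~\ref{th:Silva}). Over $\R$, no homomorphism lowers the order of a series, and thus every isomorphism is an ultrametric isometry and a Fr\'echet homeomorphism (Theorem~\ref{th:real}). Over $\C$ with $m\geq1$, a single automorphism can send words of arbitrary length to series of order one (Theorem~\ref{th:complex}). The complex classification therefore cannot be obtained by counting words. It is deduced instead from a capacity which is attached to the algebra and whose rate of decay gives $\abs{X}$.

These questions do not seem to have been considered before. The recent convergence results in \cite{BLM,LM} concern systems with a finite-dimensional state space rather than the algebra of all systems. Several of the tools have a history. The gliding hump argument for Silva continuity is of a standard type; see \cite{DPR} for homomorphisms into algebras of formal power series. Unitary developments of Chen series were used in \cite{CL}, and tridiagonal ones in \cite{LLNT}. Developments are treated as entire functions of exponential type in \cite{Boguslavskaya}. The capacity is modeled on Alexander's projective capacity \cite{Alexander}. Its computation uses two auxiliary estimates for Chen series, the first of which is a multiscale form of the familiar description of a path by truncated signatures of its pieces, as analyzed in \cite{FPL}.

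\section{Preliminaries}

Throughout, $\K\in\{\R,\C\}$, and $X=\{x_0,\ldots,x_m\}$ and $Y$ are finite nonempty alphabets. The number of letters of $X$ is $q=m+1$. The notation for formal power series follows \cite{GPS}. Two facts from complex analysis are collected in Appendix~\ref{app}.

\subsection{Locally convergent series}

The coefficient of a word $\eta\in X^\ast$ in $c\in\K\langle\langle X\rangle\rangle$ is $(c,\eta)$. Let $\pi_n(c)$ be the part of $c$ supported on words of length $n$, and set $[c]_n=\max_{\abs{\eta}=n}\abs{(c,\eta)}$. The \emph{order} $\ord(c)$ is the least $n$ with $\pi_n(c)\neq0$, and $\ord(0)=\infty$. A series of positive order is called \emph{proper}. The \emph{ultrametric} is $2^{-\ord(c-d)}$, and the \emph{Fr\'echet topology} is that of coefficientwise convergence. The shuffle product is determined by $\emptyset\shuffle\eta=\eta\shuffle\emptyset=\eta$ and
\[
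(x_i\nu)\shuffle(x_j\xi)=x_i(\nu\shuffle x_j\xi)+x_j(x_i\nu\shuffle\xi).
\]
Radford's theorem states that $(\K\langle X\rangle,\shuffle)$ is the polynomial algebra on the Lyndon words \cite{Radford}. In particular, it has no zero divisors, and $\ord(c\shuffle d)=\ord(c)+\ord(d)$.

A series is \emph{locally convergent} if $\norm{c}_{\ell_{\infty,M}}:=\sup_n [c]_n/(M^nn!)$ is finite for some $M>0$. The shuffle algebra of such series is written
\[
\A_X:=(\K_{LC}\langle\langle X\rangle\rangle,\shuffle).
\]
Its \emph{Silva topology} is the locally convex inductive limit of the Banach spaces $\ell_{\infty,M}$. Its units are exactly the non proper series \cite[Proposition 3.1]{GPS}, so the proper series form its only maximal ideal. It will be convenient to use the norms
\[
\norm{c}_r:=\sum_{n\geq0}\frac{r^n}{n!}\,[c]_n,\qquad B_r=B_r(X):=\{c:\norm{c}_r<\infty\},\qquad r>0.
\]
Since
\begin{equation}\label{eq:norms}
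\norm{c}_{\ell_{\infty,1/r}}\leq\norm{c}_r\leq2\norm{c}_{\ell_{\infty,1/(2r)}},
\end{equation}
the spaces $B_r$ have the same union and the same inductive limit as the $\ell_{\infty,M}$. The inequality $[c\shuffle d]_n\leq\sum_k\binom nk[c]_k[d]_{n-k}$ shows that $B_r$ is a Banach algebra. The truncations of $c\in B_r$ converge to $c$ in $B_r$.

A \emph{homomorphism} $\phi\colon\A_X\to\A_Y$ is a $\K$-linear map which preserves the unit and the shuffle product. Continuity is not part of the definition. Examples are given by composition with a fixed series and by the action of the output feedback group \cite{GDE,GL}. The abbreviation $\phi_k:=\pi_k\circ\phi$ will be used.

\subsection{Evaluation on Chen series}

For an integrable input $u=(u_0,\ldots,u_m)$ with complex values on an interval $[t_0,t_1]$, let $E_\emptyset=1$ and $E_{x_i\eta}(t)=\int_{t_0}^tu_i(\tau)E_\eta(\tau)\,d\tau$. Here $u_0$ is allowed to vary like the other components. The \emph{Chen series} of $u$ is $\sum_\eta E_\eta(t_1)\,\eta$, and the \emph{length} of $u$ is $\sum_i\int\abs{u_i}$. Let $P_r=P_r(X)$ be the set of Chen series of all inputs of length at most $r$. Define
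\[
\Lambda_tg:=\sum_n t^n\pi_n(g),\qquad \norm{g}^\ast_r:=\sup_{n\geq0}\frac{n!}{r^n}\sum_{\abs{\eta}=n}\abs{(g,\eta)}.
\]
The following facts are classical; see \cite[Chapter 3]{Reutenauer} for the algebraic ones.
\begin{enumerate}
\item Under catenation, $P_rP_s=P_{r+s}$ and $P_r^{-1}=P_r$. The coefficient of $\eta$ in $g^{-1}$ is $(-1)^{\abs{\eta}}$ times the coefficient of the reversed word in $g$.
\item For $a\in\C$ and $x\in X$, $e^{ax}\in P_r$ if $\abs a\leq r$. Also $\Lambda_tP_1\subset P_r$ if $\abs t\leq r$.
\item Each $g\in P_r$ satisfies $\norm{g}_r^\ast\leq1$. It is the exponential of a Lie series, and $\eta\mapsto(g,\eta)$ is multiplicative for the shuffle product.
\end{enumerate}
The binomial theorem gives, for arbitrary series $g$ and $h$,
\begin{equation}\label{eq:dual}
\norm{gh}^\ast_{r+s}\leq\norm{g}^\ast_r\norm{h}^\ast_s .
\end{equation}
Write $c(g):=\sum_\eta(c,\eta)(g,\eta)$, so that $\abs{c(g)}\leq\norm c_r\norm g_r^\ast$. If $u_0=1$, then $c(g)$ is the output $F_c[u](t_1)$ of the Fliess operator. Each $g\in P_r$ defines a multiplicative functional $c\mapsto c(g)$ on $B_r$. Set $\norm{c}_{P_r}:=\sup_{g\in P_r}\abs{c(g)}$.

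\begin{lemma}\label{le:test}
If $c\in B_r$, then $\norm{c}_{r/6}\leq2\norm{c}_{P_r}\leq2\norm{c}_r$. In particular, $c$ is determined by its values on $P_r$. A polynomial is determined by its values on those elements of $P_r$ which come from real inputs.
\end{lemma}

\begin{proof}
The number $(c,x_{i_1}\cdots x_{i_n})$ is the coefficient of $a_1\cdots a_n$ in the function $c(e^{a_1x_{i_1}}\cdots e^{a_nx_{i_n}})$. This function is holomorphic and bounded by $\norm c_{P_r}$ for $\abs{a_j}<r/n$. Cauchy's estimate gives $[c]_n\leq\norm c_{P_r}(n/r)^n\leq\norm c_{P_r}\,n!\,(e/r)^n$, and $e/6<1/2$. For the last claim, restrict to real $a_j$.
\end{proof}

\subsection{Structures which do not depend on the alphabet}

The next proposition is not used later. It shows that the hypotheses of the main theorem cannot be weakened in the obvious ways.

\begin{propose}\label{pr:forget}
Let $\abs X\geq2$ and $\abs Y\geq2$.
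\begin{enumerate}
\item The shuffle algebras $\K\langle\langle X\rangle\rangle$ and $\K\langle\langle Y\rangle\rangle$ are isomorphic as Fr\'echet algebras.
\item The Silva spaces underlying $\A_X$ and $\A_Y$ are isomorphic.
\item There is an injective homomorphism $\A_X\to\A_Y$.
\end{enumerate}
\end{propose}

\begin{proof}
(1) By Radford's theorem, the monomials in Lyndon words of total length $n$ form a finite basis of the polynomials of degree $n$. Hence, $\K\langle\langle X\rangle\rangle$ is the algebra of all formal sums of monomials in countably infinitely many commuting variables, with coefficientwise convergence.

(2) List the words $\eta_1,\eta_2,\ldots$ by increasing length. Then $q^{\abs{\eta_j}-1}\leq j\leq q^{\abs{\eta_j}+1}$. So for every $a>0$, the map $c\mapsto((c,\eta_j)/\abs{\eta_j}!)_{j}$ identifies $\ell_{\infty,q^a}$ with the Banach space of sequences which are $O(j^a)$.

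(3) It suffices to take $Y=\{y_0,y_1\}$. Define $\psi(\emptyset)=\emptyset$ and $\psi(x_i\eta)=y_0(y_1^{\shuffle i}\shuffle\psi(\eta))$. For $r\leq1$, an induction gives $\ord\psi(\eta)\geq\abs\eta$ and $\norm{\psi(\eta)}_r\leq r^{\abs\eta}/\abs\eta!$. Thus $\psi$ extends linearly with $\norm{\psi(c)}_r\leq\norm c_{qr}$. The value of $\psi(c)$ for a short input $(v_0,v_1)$ is the value of $c$ for the input $(v_0,Vv_0,\ldots,V^mv_0)$, where $V=\int v_1$. So $\psi$ is a homomorphism by Lemma~\ref{le:test}. Suppose $\psi(c)=0$. Switching on $v_1$ and $v_0$ alternately shows that $c$ vanishes at $\prod_{j=1}^n\exp(a_j\sum_iV_j^ix_i)$ for all small $a_j$ and $V_j$. The coefficient of $\prod_ja_jV_j^{i_j}$ in this value is $(c,x_{i_1}\cdots x_{i_n})$, and therefore $c=0$.
\end{proof}

\section{Continuity of shuffle homomorphisms}

This section determines which of the three topologies are preserved by homomorphisms. The Silva topology is treated first, for both fields. The other two topologies are then considered over $\R$ and over $\C$ in turn.

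\subsection{Continuity in the Silva topology}

\begin{theorem}\label{th:Silva}
Let $\phi\colon\A_X\to\A_Y$ be a homomorphism. For every $r>0$ there exist $s>0$ and $K\geq1$ such that
\begin{equation}\label{eq:cont}
\norm{\phi(c)}_s\leq K\norm c_r,\qquad\forall c\in B_r(X).
\end{equation}
In particular, $\phi$ is continuous in the Silva topology.
\end{theorem}

\begin{proof}
The kernel of $c\mapsto(\phi(c),\emptyset)$ is a maximal ideal, so $(\phi(c),\emptyset)=(c,\emptyset)$. If $\phi$ annihilates every proper series, there is nothing more to prove. Otherwise, choose a proper series $a$ with $\phi(a)\neq0$, and let $p=\ord\phi(a)\geq1$. Decreasing $r$ only strengthens the claim, so after scaling $a$ one may assume that $\norm a_r\leq1$.

It is first shown that every $\phi_k$ is bounded on $B_r$. If not, let $k$ be the least index for which it is unbounded. For fixed $n$ and $b\in B_r$,
\[
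\phi_{pn+k}(a^{\shuffle n}\shuffle b)=\phi_p(a)^{\shuffle n}\shuffle\phi_k(b)+\sum_{j<k}\phi_{pn+k-j}(a^{\shuffle n})\shuffle\phi_j(b).
\]
The sum over $j$ is a bounded function of $b$ on the unit ball. The first term is not, because multiplication by $\phi_p(a)^{\shuffle n}$ is injective on the finite-dimensional space of polynomials of degree $k$. Put $n_j=j(k+1)$ and $N_j=pn_j+k$. One can now choose $b_1,b_2,\ldots$ successively so that $\norm{b_j}_r\leq2^{-j}$ and
\[
\Big[\phi\Big(\sum_{i\leq j}a^{\shuffle n_i}\shuffle b_i\Big)\Big]_{N_j}\geq j^{N_j}N_j!.
\]
Let $c=\sum_{i\geq1}a^{\shuffle n_i}\shuffle b_i\in B_r$. The part of this sum with $i>j$ is divisible in $B_r$ by $a^{\shuffle n_{j+1}}$, so its image has order at least $pn_{j+1}>N_j$. Hence, $[\phi(c)]_{N_j}\geq j^{N_j}N_j!$ for all $j$. This contradicts the local convergence of $\phi(c)$.

It follows that the absolutely convex sets $\{c\in B_r:\norm{\phi(c)}_{1/n}\leq n\}$, $n\geq1$, are closed. They cover $B_r$. By Baire's theorem one of them is a neighborhood of zero, which is \eqref{eq:cont}.
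\end{proof}

Two consequences will be needed in Section~\ref{sec:iso}.

\begin{corollary}\label{co:transfer}
Let $\phi\colon\A_X\to\A_Y$ be a homomorphism.
\begin{enumerate}
\item For every $r>0$ and all sufficiently small $s>0$, $\phi(B_r)\subset B_s$ and $\norm{\phi(c)}_{P_s}\leq\norm c_{P_r}$ for all $c\in B_r$.
\item If $\phi$ is surjective, there exist $R,K>0$ such that every $h\in B_1(Y)$ has a preimage $f$ with $\norm f_R\leq K\norm h_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Theorem~\ref{th:Silva} with $r/6$ in place of $r$ and Lemma~\ref{le:test} give $\norm{\phi(c)}_{P_s}\leq2K\norm c_{P_r}$. Apply this to $c^{\shuffle n}$, take $n$-th roots and let $n\to\infty$.

(2) By Theorem~\ref{th:Silva}, the set $Z_n=\{(f,h)\in B_{1/n}(X)\times B_1(Y):\phi(f)=h\}$ is closed and hence a Banach space. The projections of the $Z_n$ cover $B_1(Y)$, so one of these projections has nonmeager range. By the open mapping theorem, it is surjective and open.
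\end{proof}

\subsection{Real homomorphisms and the order of a series}

A formal homomorphism can lower the order, since its values on the Lyndon words are arbitrary proper series. For real locally convergent series this freedom disappears.

\begin{theorem}\label{th:real}
If $\K=\R$, then every homomorphism $\phi\colon\A_X\to\A_Y$ satisfies
\[
\ord\phi(c)\geq\ord(c),\qquad\forall c\in\A_X.
\]
Hence, $\phi$ is continuous in the ultrametric and Fr\'echet topologies, and every isomorphism is an ultrametric isometry.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:Silva}, $\phi_k(c)=\sum_\eta(c,\eta)\phi_k(\eta)$. So all the claims follow once it is shown that $\phi_k(\eta)=0$ for $k<\abs\eta$. The argument has three steps.

\textbf{Step 1:} \emph{A family of orthogonal matrices.} Fix $g\in P_1(Y)$ coming from a real input, and set
\[
\gamma_\eta(t):=\phi(\eta)(\Lambda_tg)=\sum_{k\geq0}\phi_k(\eta)(g)\,t^k.
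\]
Given $r>0$, take $s=s_r$ and $K=K_r$ from \eqref{eq:cont}. On the complex disc $\abs t<s_r$, every $\gamma_\eta$ is holomorphic and bounded by $K_rr^{\abs\eta}/\abs\eta!$. Moreover, $\eta\mapsto\gamma_\eta(t)$ is multiplicative for the shuffle product, and it is real for real $t$.

Let $J_x$, $x\in X$, be real skew-symmetric matrices of the same size. Write $J_\eta=J_{x_{i_1}}\cdots J_{x_{i_n}}$ for $\eta=x_{i_1}\cdots x_{i_n}$, and $b=\sum_x\norm{J_x}$. The matrix function
\[
V(t,\lambda):=\sum_\eta\lambda^{\abs\eta}\gamma_\eta(t)J_\eta
\]
is holomorphic for $\abs t<s_r$ and $\lambda\in\C$, where it satisfies
\begin{equation}\label{eq:type}
\norm{V(t,\lambda)}\leq K_re^{rb\abs\lambda}.
\end{equation}
Multiplicativity gives
\[
V^TV=\sum_\eta\lambda^{\abs\eta}\gamma_\eta(t)\sum_{\nu,\xi}(\nu\shuffle\xi,\eta)J_\nu^TJ_\xi .
\]
For $\eta=x\eta'$ the inner sum equals $\sum_{\nu,\xi}(\nu\shuffle\xi,\eta')J_\nu^T(J_x^T+J_x)J_\xi=0$. Thus $V^TV=I$, and $V(t,\lambda)$ is a real orthogonal matrix when $t$ and $\lambda$ are real.

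\textbf{Step 2:} \emph{The Taylor coefficients in $t$ are polynomials in $\lambda$.} Let $f(t,\lambda)=\sum_kf_k(\lambda)t^k$ be an entry of $V$. For real $\lambda$, the function $f(\cdot,\lambda)$ is bounded by one on $(-s_1,s_1)$. On the disc $\abs t<s_1$ it is bounded by $e^L$, where $L=1+\log K_1+b\abs\lambda$. Lemma~\ref{le:two} gives $\abs{f_k(\lambda)}\leq e^2(L/s_1)^k$. So $f_k(\lambda)=O(\abs\lambda^k)$ along the real axis.

On the other hand, \eqref{eq:type} and Cauchy's estimate give $\abs{f_k(\lambda)}\leq K_rs_r^{-k}e^{rb\abs\lambda}$ on $\C$ for \emph{every} $r>0$. Hence, $f_k$ has exponential type zero. By Lemma~\ref{le:PL}, it is a polynomial of degree at most $k$. Reading off the coefficient of $t^k\lambda^n$ yields
\begin{equation}\label{eq:vanish}
\sum_{\abs\xi=n}\phi_k(\xi)(g)\,J_\xi=0,\qquad n>k.
\end{equation}

\textbf{Step 3:} \emph{Isolating a word.} Given $\eta=x_{i_1}\cdots x_{i_n}$ with $n>k$, index rows and columns by $0,\ldots,n$ and take
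\[
J_x=\sum_{j\,:\,x_{i_j}=x}(\mathbf e_{j-1}\mathbf e_j^T-\mathbf e_j\mathbf e_{j-1}^T).
\]
For $\abs\xi=n$, the $(0,n)$ entry of $J_\xi$ is one if $\xi=\eta$ and zero otherwise. So \eqref{eq:vanish} gives $\phi_k(\eta)(g)=0$. Since $g$ was arbitrary, $\phi_k(\eta)=0$ by Lemma~\ref{le:test}.
\end{proof}

The real algebra also determines large growth constants up to a fixed factor.

\begin{corollary}
If $\K=\R$ and $\phi\colon\A_X\to\A_Y$ is a homomorphism, then there exists $C>0$ such that $\norm{\phi(c)}_{\ell_{\infty,CM}}\leq C\norm c_{\ell_{\infty,M}}$ for all $M\geq1$ and $c\in\ell_{\infty,M}$.
\end{corollary}

\begin{proof}
Take $s$ and $K$ from \eqref{eq:cont} for $r=1$, and let $0<\rho\leq1$. As $\phi(\pi_nc)$ has order at least $n$,
\[
\norm{\phi(\pi_nc)}_{\rho s}\leq\rho^n\norm{\phi(\pi_nc)}_s\leq K\norm{\pi_nc}_\rho .
\]
Sum over $n$, put $\rho=1/(2M)$ and apply \eqref{eq:norms}.
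\end{proof}

\begin{example}\label{ex:bracket}
For a one-letter alphabet, $x_0^n\mapsto t^n/n!$ identifies the algebra with the ring $\K\{t\}$ of convergent power series. The formula $c\mapsto c(\exp(t[x_0,x_1]))$ defines a homomorphism into $\R[[t]]$ which sends $x_0x_1$ to $t$. It describes motion along a Lie bracket at unit speed. By Theorem~\ref{th:real}, no homomorphism $\A_X\to\R\{t\}$ has this first-order behavior, however the higher-order terms are chosen.
\end{example}

\subsection{A complex automorphism which lowers the order}

Complex inputs can move along a bracket at unit speed. The reason is that a contour of integration can be shifted so as to trade the size of one input component against that of another.

\begin{lemma}\label{le:arc}
There are complex numbers $I_\eta$, $\eta\in\{x_0,x_1\}^\ast$, such that the series $\sigma(t):=\sum_\eta I_\eta\,t^{\abs\eta_{x_1}}\eta$ belongs to $P_{2\pi/L}$ whenever $L>0$ and $\abs t\leq e^{-L}$. Here $\abs\eta_{x_1}$ counts the letters $x_1$ in $\eta$. Furthermore,
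\[
I_{x_0}=0,\qquad I_{x_1x_0^n}=\frac{(-1)^n\,2\pi\ii}{n!\,(n+1)!},\quad n\geq0.
\]
\end{lemma}

\begin{proof}
On the half-plane $\operatorname{Re}\zeta>0$, let $w_0(\zeta)=\zeta^{-2}$ and $w_1(\zeta)=e^\zeta\zeta^{-2}$. Define $H_\emptyset=1$ and
\[
H_{x_i\eta}(\zeta)=\int_{\operatorname{Re}\zeta-\ii\infty}^{\zeta}w_i(z)H_\eta(z)\,dz,
\]
where the integral is taken along a vertical line. On each closed vertical strip in the half-plane, $w_i=O(\abs\zeta^{-2})$. By induction and Cauchy's theorem, $H_\eta$ is holomorphic and bounded on such strips, and it has a limit $I_\eta$ as $\operatorname{Im}\zeta\to+\infty$ which does not depend on $\operatorname{Re}\zeta$.

Consequently, for every $L>0$, $\sigma(t)$ is the Chen series of the input
\[
y\mapsto\big(\ii w_0(L+\ii y),\ \ii t\,w_1(L+\ii y)\big),\qquad y\in\R.
\]
This input can be reparametrized over a bounded interval. Its length is $(1+\abs te^L)\pi/L$, which proves the first claim. Finally, $H_{x_0^n}=(-1/\zeta)^n/n!$. Thus $I_{x_0}=0$, and the other formula follows from $\int_{L-\ii\infty}^{L+\ii\infty}e^\zeta\zeta^{-n-2}\,d\zeta=2\pi\ii/(n+1)!$.
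\end{proof}

Let $\eta^{-1}(c)$ denote the left shift, $(\eta^{-1}(c),\xi)=(c,\eta\xi)$.

\begin{theorem}\label{th:complex}
If $\K=\C$ and $\abs X\geq2$, then
\[
\theta(c):=\sum_{\eta\in\{x_0,x_1\}^\ast}I_\eta\;x_0^{\shuffle\abs\eta_{x_1}}\shuffle\eta^{-1}(c)
\]
defines an automorphism of $\A_X$ with $\ord\theta(x_1x_0^n)=1$ for all $n\geq0$. It is discontinuous in both the ultrametric and the Fr\'echet topology.
\end{theorem}

\begin{proof}
Let $r\leq e^{-L}$ and $\rho=2\pi/L$. Lemma~\ref{le:arc} gives $\sum_{\abs\eta=n}\abs{I_\eta}r^{\abs\eta_{x_1}}\leq\rho^n/n!$. Since $\norm{x_0}_r=r$, the sum of the $B_r$-norms of the terms defining $\theta(c)$ is at most
\[
\sum_{n,k\geq0}\frac{\rho^n}{n!}\,\frac{r^k}{k!}\,[c]_{n+k}=\norm c_{r+\rho}.
\]
This is finite for any given $c\in\A_X$ once $L$ is large. So $\theta$ maps $\A_X$ into itself, and for $g\in P_r$ and $c\in B_{r+\rho}$,
\[
\theta(c)(g)=c(\Theta(g)),\qquad\Theta(g):=\sigma\big((g,x_0)\big)\,g\in P_{r+\rho}.
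\]
By Lemma~\ref{le:test}, $\theta$ is a homomorphism.

The same construction with $\sigma(t)^{-1}$ in place of $\sigma(t)$ gives a homomorphism $\theta'$ and a map $\Theta'$. Since $I_{x_0}=0$, neither $\Theta$ nor $\Theta'$ changes the coefficient $(g,x_0)$. Hence, $\Theta\Theta'(g)=\Theta'\Theta(g)=g$. As $r+\rho$ can be made arbitrarily small, it follows that $\theta\theta'(c)$ and $\theta'\theta(c)$ agree with $c$ on $P_s$ for small $s$. Thus $\theta'=\theta^{-1}$.

The only words $\eta$ which contribute to $\theta(x_1x_0^n)$ are the prefixes of $x_1x_0^n$, so
\[
\theta(x_1x_0^n)=x_1x_0^n+\sum_{j=0}^nI_{x_1x_0^j}\;x_0\shuffle x_0^{n-j}.
\]
The coefficient of $x_0$ in this proper series is $I_{x_1x_0^n}\neq0$. The series $x_1x_0^n/I_{x_1x_0^n}$ tend to zero in both topologies, while their images all have coefficient one at $x_0$.
\end{proof}

\section{The isomorphism problem}\label{sec:iso}

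Over $\R$, Theorem~\ref{th:real} already shows that the number of letters is an invariant. Theorem~\ref{th:complex} rules out this argument over $\C$. The invariant introduced in this section works for both fields. Until Theorem~\ref{th:main}, it is assumed that $\K=\C$ and $q=\abs X\geq2$.

\subsection{Two estimates for Chen series}

The first lemma bounds the size of $P_r$ from above.

\begin{lemma}\label{le:cover}
There is a constant $C=C(q)$ such that, for all $k\geq1$ and $r>0$, the set $P_r$ can be partitioned into at most $\exp(Ck^4q^k)$ classes whose diameters in the norm $\norm\cdot^\ast_{2r}$ are at most
\[
\epsilon_k:=2(k+1)\,q^{-k(k-1)/2}.
\]
\end{lemma}

\begin{proof}
Put $h_j=rq^{-j}/(k+1)$ for $0\leq j\leq k$. Write each $g\in P_r$ as a product of $k+1$ factors from $P_{h_0}$, which form generation zero. For $j<k$, write each factor of generation $j$ as a product of $q$ factors from $P_{h_{j+1}}$, which are called its children. The factors $g^\nu$ are then indexed by the nodes $\nu$ of a forest which does not depend on $g$.

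For each node $\nu$ of generation $j$, record the numbers
\[
\abs\eta!\,h_j^{-\abs\eta}(g^\nu,\eta),\qquad\abs\eta\leq k-j.
\]
They lie in the closed unit disc, and there are at most $(k+1)^2q^{k+1}$ of them in total. Divide the disc into at most $16q^{4k^2}$ cells of diameter at most $q^{-2k^2}$. Place $g$ and $\tilde g$ in the same class if corresponding recorded numbers always lie in the same cell. The number of classes is as stated.

Let $g$ and $\tilde g$ be in the same class. It is claimed that for $\nu$ of generation $j=k-i$,
\begin{equation}\label{eq:claim}
\norm{g^\nu-\tilde g^\nu}^\ast_{(i+1)h_j}\leq2q^{-i(i-1)/2}.
\end{equation}
This is clear for $i=0$. Let $i\geq1$, let $\mu$ be a child of $\nu$, and consider the supremum over $n$ which defines $\norm{g^\mu-\tilde g^\mu}^\ast_{ih_j}$.

For $n<i$ the coefficients were recorded, so the $n$-th term is at most $q^{k-2k^2}\leq q^{-1-i(i-1)/2}$. For $n\geq i$, use the induction hypothesis together with $ih_j=q\cdot ih_{j+1}$. The $n$-th term is then at most
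\[
q^{-i}\cdot2q^{-(i-1)(i-2)/2}=2q^{-1-i(i-1)/2}.
\]
By telescoping, $g^\nu-\tilde g^\nu$ is a sum of $q$ products, each consisting of one difference $g^\mu-\tilde g^\mu$ and $q-1$ elements of $P_{h_{j+1}}$. Now \eqref{eq:dual} gives \eqref{eq:claim}.

For $i=k$, the radius in \eqref{eq:claim} is $r$. A final telescoping over the $k+1$ factors of generation zero gives $\norm{g-\tilde g}^\ast_{2r}\leq\epsilon_k$.
\end{proof}

The second lemma bounds the size of $P_r$ from below. Let $\mathcal L_n$ be the space of homogeneous Lie polynomials of degree $n$, and let $\ad$ be the homomorphism for the catenation product determined by $\ad(x)v=xv-vx$, $x\in X$. Three standard facts will be used \cite[Chapters 1, 3 and 4]{Reutenauer}. Witt's formula implies $\dim\mathcal L_n\sim q^n/n$. If $W$ is the exponential of a Lie series, then $\ad(W)v=WvW^{-1}$. The Dynkin-Specht-Wever lemma states that
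\begin{equation}\label{eq:DSW}
p=\frac1{k+1}\sum_{\abs\eta=k}\sum_{x\in X}(p,\eta x)\,\ad(\eta)x,\qquad\forall p\in\mathcal L_{k+1}.
\end{equation}

\begin{lemma}\label{le:tree}
Fix $r>0$ and $j\geq1$, and let $N=1+q+\cdots+q^j$. For $k=jl$, $l\geq1$, there are numbers $\beta_l>0$ with
\[
\log\frac1{\beta_l}=\frac{k^2\log N}{2j}+O(l\log l),\qquad l\to\infty,
\]
which have the following property. For every $p\in\mathcal L_{k+1}$ with $[p]_{k+1}\leq\beta_l$, there is a family $g(\lambda)\in P_r$, $\abs\lambda\leq1$, whose coefficients are polynomials in $\lambda$, such that $g(0)=1$ and $\pi_{k+1}(g'(0))=p$.
\end{lemma}

\begin{proof}
The polynomials of degree at most $j$ form a space of dimension $N$. By Lemma~\ref{le:test}, it is spanned by truncations of elements of $P_1$. So there are $w_1,\ldots,w_N\in P_1$ and numbers $a_{\xi\nu}$ with
\[
\ord\Big(\xi-\sum_{\nu=1}^Na_{\xi\nu}w_\nu\Big)>j,\qquad\forall\xi\in X^j.
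\]
Let $A=\max_\xi\sum_\nu\abs{a_{\xi\nu}}$ and $t_i=r/(4lN^i)$. For $\alpha=(\nu_1,\ldots,\nu_l)\in\{1,\ldots,N\}^l$, define
\[
W_\alpha=(\Lambda_{t_1}w_{\nu_1})\cdots(\Lambda_{t_l}w_{\nu_l}).
\]
Split a word of length $k$ into blocks of length $j$, say $\eta=\xi_1\cdots\xi_l$. The series $t_i^{-j}\sum_\nu a_{\xi_i\nu}\Lambda_{t_i}w_\nu$ equals $\xi_i$ plus terms of higher degree. Multiplying these $l$ series gives numbers $b_{\eta\alpha}$ such that
\begin{equation}\label{eq:words}
\ord\Big(\eta-\sum_\alpha b_{\eta\alpha}W_\alpha\Big)>k,\qquad\sum_\alpha\abs{b_{\eta\alpha}}\leq A_l:=A^l\prod_{i=1}^lt_i^{-j}.
\end{equation}
Set $\beta_l=r/(2q^{k+1}A_l)$. The asymptotic formula follows from
\[
\log A_l=\tfrac12\,jl(l+1)\log N+jl\log(4l/r)+l\log A.
\]

Given $p$, put $z_{\alpha x}=(k+1)^{-1}\sum_{\abs\eta=k}(p,\eta x)b_{\eta\alpha}$. Then $\sum_{\alpha,x}\abs{z_{\alpha x}}\leq r/2$. Define
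\[
g(\lambda)=\prod_\alpha W_\alpha\Big(\prod_{x\in X}e^{\lambda z_{\alpha x}x}\Big)W_\alpha^{-1},
\]
where the $\alpha$ are taken in lexicographic order. Once adjacent inverse factors are cancelled, this product traverses an $N$-ary tree of depth $l$. Each of the $N^i$ edges at depth $i$ contributes one factor from $P_{t_i}$ and its inverse. The edges therefore have total length at most $2\sum_iN^it_i=r/2$, and so $g(\lambda)\in P_r$ for $\abs\lambda\leq1$. Clearly $g(0)=1$, and
\[
g'(0)=\sum_{\alpha,x}z_{\alpha x}W_\alpha xW_\alpha^{-1}=\frac1{k+1}\sum_{\eta,x}(p,\eta x)\,\ad\Big(\sum_\alpha b_{\eta\alpha}W_\alpha\Big)x.
\]
By \eqref{eq:words} and \eqref{eq:DSW}, the part of degree $k+1$ is $p$.
\end{proof}

\subsection{A capacity which counts the letters}

The next quantity measures how far $D$ systems with a common growth bound can be from satisfying a homogeneous polynomial relation.

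\begin{definition}
Let $\mathcal H_D$ be the set of homogeneous polynomials $Q$ of positive degree in $D$ complex variables with $\max\abs Q=1$ on the closed unit polydisc. For $0<r\leq R$, define
\[
\tau^X_D(r,R):=\sup_{\norm{f_1}_R,\ldots,\norm{f_D}_R\leq1}\ \inf_{Q\in\mathcal H_D}\norm{Q(f_1,\ldots,f_D)}_{P_r}^{1/\deg Q},
\]
where $f_i\in B_R(X)$ and $Q(f_1,\ldots,f_D)$ is computed with the shuffle product.
\end{definition}

The essential point is that its rate of decay does not depend on $r$ or $R$.

\begin{propose}\label{pr:capacity}
If $\abs X\geq2$ and $0<2r\leq R$, then
\[
\lim_{D\to\infty}\frac{-\log\tau^X_D(r,R)}{(\log D)^2}=\frac1{2\log\abs X}.
\]
\end{propose}

\begin{proof}
Write $\tau_D=\tau_D^X(r,R)$. Since $\mathcal H_D\subset\mathcal H_{D+1}$, this sequence is nonincreasing. It therefore suffices to prove each of the two inequalities along a sequence of values of $D$ tending to infinity whose consecutive logarithms have ratio tending to one.

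\textbf{Step 1:} \emph{An upper bound for $\tau_D$.} Let $k\geq3$ be so large that $\epsilon_k\leq1$. Set $D=\lceil Ck^5q^k\rceil+1$ and $\vartheta=1-2/k$. The number $\mathcal N$ of classes in Lemma~\ref{le:cover} then satisfies $\mathcal N\vartheta^{D-1}<1$.

Let $\norm{f_i}_R\leq1$ for $1\leq i\leq D$. Since $R\geq2r$, the set $\{(f_1(g),\ldots,f_D(g)):g\in P_r\}$ is covered by $\mathcal N$ closed polydiscs of radius $\epsilon_k$ whose centers lie in the closed unit polydisc. For large $n$ and $\mu=\lfloor\vartheta n\rfloor$,
\[
\mathcal N\binom{\mu+D-1}{D-1}<\binom{n+D-1}{D-1},
\]
because the ratio of the two sides tends to $\mathcal N\vartheta^{D-1}$. The right-hand side is the dimension of the space of homogeneous polynomials of degree $n$. Hence, there is a $Q\in\mathcal H_D$ of degree $n$ all of whose partial derivatives of order $\mu$ vanish at every center. By Euler's identity, the derivatives of lower order vanish there as well.

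Let $z$ be a center and $w$ a point of the closed unit polydisc. The function $\lambda\mapsto Q(z+\lambda w)$ is bounded by $2^n$ on the unit disc and vanishes to order greater than $\vartheta n$ at zero. By the Schwarz lemma, $\abs{Q(z+\epsilon_kw)}\leq2^n\epsilon_k^{\vartheta n}$. Therefore $\tau_D\leq2\epsilon_k^\vartheta$.

As $k\to\infty$, $\log D\sim k\log q$ and $-\log(2\epsilon_k^\vartheta)\sim\frac12k^2\log q$. So the lower limit of the quotient in the proposition is at least $1/(2\log q)$.

\textbf{Step 2:} \emph{A lower bound for $\tau_D$.} Fix $j$, let $k=jl$, and put $D=\dim\mathcal L_{k+1}$. Form the $q^{k+1}\times D$ matrix of coefficients of a basis of $\mathcal L_{k+1}$. Choose words $\eta_1,\ldots,\eta_D$ whose rows give a minor of largest modulus. The numbers $(p,\eta_i)$ are then coordinates on $\mathcal L_{k+1}$, and Cramer's rule gives
\[
[p]_{k+1}\leq D\max_i\abs{(p,\eta_i)},\qquad\forall p\in\mathcal L_{k+1}.
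\]
Take $f_i=\eta_i$. For large $l$, $\norm{f_i}_R=R^{k+1}/(k+1)!\leq1$.

Let $Q\in\mathcal H_D$ have degree $n$, and choose $z$ in the closed unit polydisc with $\abs{Q(z)}=1$. Apply Lemma~\ref{le:tree} to the Lie polynomial $p$ with $(p,\eta_i)=\beta_lz_i/D$. Then $f_i(g(\lambda))=\lambda\beta_lz_i/D+O(\lambda^2)$. So the coefficient of $\lambda^n$ in the polynomial $Q(f_1,\ldots,f_D)(g(\lambda))$ is $(\beta_l/D)^nQ(z)$. Cauchy's estimate on the unit disc gives
\[
\norm{Q(f_1,\ldots,f_D)}_{P_r}\geq(\beta_l/D)^n.
\]
Thus $\tau_D\geq\beta_l/D$.

As $l\to\infty$, $\log D\sim k\log q$. So the upper limit of the quotient is at most $\log N/(2j(\log q)^2)$. Since $N\leq2q^j$, letting $j\to\infty$ completes the proof.
\end{proof}

The main result now follows.

\begin{theorem}\label{th:main}
Let $\K\in\{\R,\C\}$, and let $X$ and $Y$ be finite nonempty alphabets. There is a surjective homomorphism of shuffle algebras
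\[
\K_{LC}\langle\langle X\rangle\rangle\longrightarrow\K_{LC}\langle\langle Y\rangle\rangle
\]
if and only if $\abs X\geq\abs Y$. In particular, the two algebras are isomorphic if and only if $\abs X=\abs Y$.
\end{theorem}

\begin{proof}
If $\abs X\geq\abs Y$, regard $Y$ as a subset of $X$. Discarding all words which contain a letter outside $Y$ is a surjective homomorphism, and it is the identity when $X=Y$.

Conversely, let $\phi\colon\A_X\to\A_Y$ be surjective. After complexifying, one may take $\K=\C$. One may also assume that $\abs Y\geq2$. The maximal ideal of $\A_Y$ is then not principal, because the degree one parts of the multiples of a proper series are all proportional. If $\abs X=1$, then $\A_X\cong\C\{t\}$, and all ideals in a quotient of this ring are principal. Hence, $\abs X\geq2$.

Take $R$ and $K$ from Corollary~\ref{co:transfer}(2), and set $r=R/2$. Then take $s\leq1/2$ from Corollary~\ref{co:transfer}(1). Any $h_1,\ldots,h_D\in B_1(Y)$ of norm at most one can be written as $h_i=K\phi(f_i)$ with $\norm{f_i}_R\leq1$. For $Q\in\mathcal H_D$ of degree $n$,
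\[
\norm{Q(h_1,\ldots,h_D)}_{P_s}=K^n\norm{\phi(Q(f_1,\ldots,f_D))}_{P_s}\leq K^n\norm{Q(f_1,\ldots,f_D)}_{P_r}.
\]
Therefore,
\[
\tau_D^Y(s,1)\leq K\,\tau^X_D(r,R),\qquad\forall D\geq1.
\]
Proposition~\ref{pr:capacity} now gives $1/\log\abs Y\geq1/\log\abs X$, that is, $\abs X\geq\abs Y$.
\end{proof}

By Proposition~\ref{pr:forget}, the theorem becomes false if local convergence is dropped, if the product is dropped, or if surjections are replaced by injections. The results above restrict the automorphisms of $\A_X$ but do not list them. Over $\R$, Theorem~\ref{th:real} shows that each automorphism $\phi$ induces a degree preserving automorphism $\eta\mapsto\phi_{\abs\eta}(\eta)$ of the polynomial shuffle algebra. This leads to the following.

\smallskip
\noindent\textbf{Open problem}: Which degree preserving automorphisms of $(\R\langle X\rangle,\shuffle)$ arise in this way?

\appendix
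\section{Two facts from complex analysis}\label{app}

Both lemmas are classical. Short proofs are included for convenience.

\begin{lemma}\label{le:two}
Let $f(t)=\sum_kf_kt^k$ be holomorphic for $\abs t<s$. Suppose that $\abs f\leq e^L$ on this disc, where $L\geq1$, and that $\abs f\leq1$ on the interval $(-s,s)$. Then $\abs{f_k}\leq e^2(L/s)^k$ for all $k\geq0$.
\end{lemma}

\begin{proof}
The harmonic measure of the semicircle in the upper half-disc is
\[
\omega(t)=\frac2\pi\arg\frac{s+t}{s-t}\leq\frac4\pi\arctan\frac{\abs t}s\leq\frac{2\abs t}s.
\]
The maximum principle gives $\log\abs f\leq L\omega$ there, and the lower half-disc is treated in the same way. Hence, $\abs f\leq e^2$ for $\abs t<s/L$, and Cauchy's estimate applies.
\end{proof}

\begin{lemma}\label{le:PL}
An entire function of exponential type zero which is $O(\abs\lambda^k)$ along the real axis is a polynomial of degree at most $k$.
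\end{lemma}

\begin{proof}
Subtract the Taylor terms of degree less than $k$ and divide by $\lambda^k$. The result is entire of exponential type zero and bounded on $\R$. By the Phragm\'en-Lindel\"of theorem \cite[Section 6.2]{Boas}, it is bounded in both half-planes and hence constant.
\end{proof}

\end{document}
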